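# Counterexamples and a logarithmic threshold for intermittent estimation given the infinite past

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morvai and Weiss estimate the conditional expectation of $f(X_{t+1})$, for a stationary process $\{X_t\}$, along a sequence of recurrence times. Under an $L\log L$ condition their estimator also approaches the Cesàro mean of the conditional expectations given the infinite past. We study how far this can be improved. On four letters, with $0\le f\le1$, the Cesàro mean of the absolute errors can have the largest possible upper limit, $1/2$, with probability close to one. On a countable alphabet the moment condition cannot be reduced to integrability. We then allow arbitrary stopping times and estimators, for a finite alphabet and a nonconstant $f$. For nondecreasing $k_n\le n$, the mean absolute error of the last $k_n$ out of $n$ estimates can be made to vanish almost surely, for all stationary processes, if and only if $\liminf k_n/\log n>0$. The proof constructs arbitrarily sparse nonrandomized stopping times along which the pointwise ergodic theorem holds for bounded functions of every ergodic process of positive entropy on the given finite alphabet.

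## 1. Introduction

Let $X=\{X_t\}_{t=-\infty}^{\infty}$ be a stationary process on a finite or countable alphabet $\mathcal X$, and let $f:\mathcal X\to\mathbb R$ satisfy $E|f(X_1)|<\infty$. Write $X_m^n=(X_m,\dots,X_n)$. An observer who starts at time zero and does not know the law of $X$ may try to estimate either of
$$g_t=E(f(X_{t+1})\mid X_0^t),\qquad G_t=E(f(X_{t+1})\mid X_{-\infty}^t).$$

Cover (1976) asked whether $g_t$ can be estimated with an error tending to zero almost surely, for all ergodic binary processes. Bailey (1976) and Ryabko (1988) showed that it cannot. Two ways around this obstacle concern us here.

The first is to average. For bounded $f$, backward estimators such as that of Ornstein (1978) yield estimates $\hat g_t(X_0^t)$ with $\frac1n\sum_{t\le n}|\hat g_t-G_t|\to0$ almost surely; see Bailey (1976), Algoet (1992) and Morvai and Weiss (2011). The second is to estimate only at stopping times. Morvai (2003) found stopping times $\lambda_n$ and estimators $m_n$ with $m_n-g_{\lambda_n}\to0$ almost surely.

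Morvai and Weiss (2021) linked the two approaches. If $E|f(X_1)|\log^+|f(X_1)|<\infty$, their Theorem 2.4 gives
$$\frac1n\sum_{j=1}^n\big(m_j-G_{\lambda_j}\big)\to0\quad\text{almost surely,}\tag{1.1}$$
although the estimator never sees the negative coordinates. The errors in (1.1) are allowed to cancel. This suggests two problems.

**Problem 1** *Does (1.1) hold with the absolute values of the errors? Does it hold for every integrable $f(X_1)$?*

**Problem 2** *Can $G$ be estimated pointwise along some other universal sequence of stopping times? If not, how many consecutive absolute errors have to be averaged?*

We answer both questions in Problem 1 in the negative, with examples that are factors of i.i.d. processes. Problem 2 is solved for finite alphabets and nonconstant $f$. No scheme is pointwise consistent for $G$, and averaging the last $o(\log n)$ of the first $n$ absolute errors does not help. On the other hand, a single scheme succeeds with the last $c\log n$ errors for every $c>0$, and it is also pointwise consistent for $g$. Thus one scheme can meet the aims of both approaches above, although the scheme $(\lambda_n,m_n)$ does not.

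The closest earlier lower bound known to us is that of Morvai and Weiss (2005). It concerns the target $g$ and stopping times that are eventually consecutive on every Markov chain. Our lower bound concerns $G$ and puts no restriction on the stopping times. Like the constructions of Bailey and Ryabko, our examples are built in stages, each of which leaves the earlier damage in place.

The positive result needs an ergodic theorem along very sparse times. Every deterministic lacunary sequence is strongly sweeping out, so the ergodic theorem fails along it in every aperiodic system, even for indicators (Akcoglu et al., 1996; see also Mondal et al., 2022). Sampling with an external source of randomness is studied by Davydov and Tempelman (2022). Our times use no such source. They are fixed functions of the observations.

Section 2 states the results, Section 3 proves them, and three lemmas are collected in the Appendix.

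## 2. Results

Logarithms are natural unless a base is shown, and $T$ is the left shift. Set $\lambda_0=0$ and
$$\lambda_n=\lambda_{n-1}+\min\{t>0:X_t^{t+\lambda_{n-1}}=X_0^{\lambda_{n-1}}\},\qquad m_n=\frac1n\sum_{j=0}^{n-1}f(X_{\lambda_j+1}).$$
Then $\lambda_n\ge n$, and the word $X_0^{\lambda_{n+1}}$ ends with the word $X_0^{\lambda_n}$. Besides (1.1), we use the following consequence of Theorem 2.4 and Lemma 4.3 of Morvai and Weiss (2021). If $E|f(X_1)|<\infty$, then
$$m_n\to m_\infty\ \text{ almost surely, where $m_\infty$ has the same distribution as $G_0$.}\tag{2.1}$$

The first theorem is on absolute errors.

**Theorem 2.1.** *Let $\mathcal X=\{0,1\}^2$, $f(a,b)=b$ and $0<\epsilon<1$. There is a process $X$, a factor of an i.i.d. process, such that $G_0\in\{0,\frac12,1\}$, $P(G_0\ne\frac12)\le\epsilon$ and*
$$\limsup_{n\to\infty}\frac1n\#\{1\le j\le n:G_{\lambda_j}\in\{0,1\}\}=1\quad\text{almost surely.}\tag{2.2}$$
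*With probability at least $1-\epsilon$,*
$$\limsup_{n\to\infty}\frac1n\sum_{j=1}^n|m_j-G_{\lambda_j}|=\frac12.\tag{2.3}$$

*Remark 2.2.* The failure in (2.3) is as large as possible. For $G,c\in[0,1]$ we have $|G-c|\le c+(1-2c)G$. So whenever $0\le f\le1$, (1.1) and (2.1) bound the upper limit by $2m_\infty(1-m_\infty)\le\frac12$. Nor can (2.3) hold with probability one, since that would force $G_0=\frac12$ almost surely and the errors would tend to zero.

The second theorem is on the moment condition.

**Theorem 2.3.** *Let $\mathcal X=\{0,1\}\times\{0,1,2,\dots\}$ and $f(a,b)=b$. There is a process $X$, a factor of an i.i.d. process, with $Ef(X_1)<\infty$ and*
$$\limsup_{n\to\infty}\frac1n\sum_{j=1}^nG_{\lambda_j}=\infty\quad\text{almost surely.}$$

*Remark 2.4.* By (2.1), statement (1.1) fails for this process. Hence the truncation in formulas (2.4) and (2.5) of Morvai and Weiss (2021) cannot be omitted. We do not determine the exact condition for (1.1) between $L^1$ and $L\log L$.

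We now let the scheme vary.

**Definition 2.5.** An *intermittent scheme* on $\mathcal X$ consists of stopping times $0\le\tau_1<\tau_2<\cdots$ on $X_0^\infty$, almost surely finite for every stationary process, and real estimates $h_n=h_n(X_0^{\tau_n})$. A *window sequence* is a nondecreasing sequence of integers $1\le k_n\le n$. The *window error* is
$$\mathcal E_n=\frac1{k_n}\sum_{i=n-k_n+1}^{n}|h_i-G_{\tau_i}|.$$

The choice $k_n=1$ gives the pointwise error, and $k_n=n$ gives the Cesàro mean of the absolute errors. The next two theorems are the main results.

**Theorem 2.6.** *Let $\{k_n\}$ be a window sequence with $\liminf k_n/\log n=0$. In each of the following settings, every intermittent scheme satisfies $\limsup\mathcal E_n\ge\frac12$ almost surely for some process of the stated kind.*

*(a) $\mathcal X=\{0,1\}$, $f(x)=x$, and the process is stationary and ergodic.*

*(b) $\mathcal X=\{0,1\}^2$, $f(a,b)=b$, and the process is a factor of an i.i.d. process with $P(G_0\neq\frac12)\le\epsilon$, where $0<\epsilon<1$ is prescribed.*

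**Theorem 2.7.** *Let $\mathcal X$ be finite and $f:\mathcal X\to\mathbb R$. There is an intermittent scheme such that, for every stationary process on $\mathcal X$:*

*(i) $h_n-g_{\tau_n}\to0$ almost surely;*

*(ii) $\mathcal E_n\to0$ almost surely for every window sequence with $\liminf k_n/\log n>0$.*

Restricting to two letters on which $f$ differs, and rescaling, we obtain the following.

**Corollary 2.8.** *Let $\mathcal X$ be finite, $f$ nonconstant and $\{k_n\}$ a window sequence. A scheme with $\mathcal E_n\to0$ almost surely for all stationary processes exists if and only if $\liminf k_n/\log n>0$.*

*Remark 2.9.* The scale $\log n$ is that of the law of large numbers of Erdős and Rényi (1970). There, windows of length $c\log n$ leave a nonzero error. Here they suffice, because the set on which a large error can occur has arbitrarily small probability. Theorem 2.7 is an existence result, and its stopping times are far too sparse for practical use.

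The last theorem is the tool behind Theorem 2.7. The times $\lambda_n$ wait for the initial block to reappear. The new times wait only for its *colour* to reappear, much as fingerprints are matched in Karp and Rabin (1987).

Given positive integers $M_j$, put $W_j=j^2M_j$, $L_j=2W_j$ and $L_0=0$. Given colourings $c_j:\mathcal X^{L_j+1}\to\{1,\dots,M_j\}$, define
$$w_j=\min\{w\ge1:c_j(X_w^{w+L_j})=c_j(X_0^{L_j})\},\qquad \sigma_j=L_j+\min(w_j,W_j).$$
Each $\sigma_j$ is a stopping time with $L_j<\sigma_j<2L_j$. For a Borel set $K\subseteq\mathcal X^{\mathbb Z}$ write $P(K)=P(X\in K)$ and
$$\nu_K(m,n)=\#\{m<j\le n:T^{\sigma_j}X\in K\}.$$

**Theorem 2.10.** *Let $\mathcal X$ be finite and let $\psi$ be any real function on the nonnegative integers. One can choose $M_j$ and $c_j$ so that $L_j\ge\max(\psi(L_{j-1}),2L_{j-1})$ and the following hold.*

*(a) For every stationary process and every Borel set $K$,*
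$$P(T^{\sigma_j}X\in K)\le P(K)+j^{-2}.$$

*(b) For every stationary ergodic process of positive entropy, every Borel set $K$, every $\kappa>1$ and every $\beta>1+(\kappa-1)P(K)$,*
$$\sup_{0\le m<n}\frac{\kappa^{\nu_K(m,n)}}{n^4\beta^{\,n-m}}<\infty\quad\text{almost surely.}\tag{2.4}$$
*In particular, for such a process, $\frac1n\sum_{j=1}^n\phi(T^{\sigma_j}X)\to E\phi(X)$ almost surely for every bounded Borel function $\phi$.*

## 3. Proofs

### 3.1. Proof of Theorem 2.1

Lemma 4.1 supplies a small set of pasts that catches almost all of the first $n$ stopping times, for some large $n$. On that set we let the next output copy a very remote bit. This makes the output predictable from the infinite past and does not change the law of the data seen so far.

Let $\{A_t\}$ and $\{U_t\}$ be independent sequences of i.i.d. fair bits. We choose inductively sets $C_r$ of pasts, each depending on finitely many coordinates, and lags $q_r$. Define
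$$B^r_{t+1}=\begin{cases}A_{t-q_s}&\text{if $s\le r$ is the least index with }A_{-\infty}^t\in C_s,\\ U_{t+1}&\text{if there is no such index.}\end{cases}$$
For fixed $t$ the value $B_t^r$ changes at most once as $r$ grows. Call the limit $B_t$ and put $X_t=(A_t,B_t)$.

At stage $r$ apply Lemma 4.1 to $(A,B^{r-1})$, with $2^{-b}\le\epsilon2^{-r}$. We obtain $C_r$, a horizon $N_r>N_{r-1}$, and an event $E_r$ of probability at least $1-2^{-r}$. Choose $d_r>d_{r-1}$ so large that, for $t\ge-1$, neither the events $\{A_{-\infty}^t\in C_s\}$, $s\le r$, nor the bits $A_{t-q_s}$, $s<r$, involve a coordinate to the left of $-d_r$. Then $E_r$ is a condition on the vector
$$\big(A_{-d_r}^{N_r},\,B^{r-1}_0,\dots,B^{r-1}_{N_r}\big).\tag{3.1}$$

Put $q_r=d_r+N_r$ and condition on $A_{-d_r}^{N_r}$. Each of $B_0^{r-1},\dots,B_{N_r}^{r-1}$ is now either fixed or one of the independent fair bits $U_{t+1}$. Passing to $B^r$ replaces some of the latter by the bits $A_{t-q_r}$. These lie at distinct places to the left of $-d_r$, so they too are independent and fair. Hence the law of (3.1) is unchanged when $B^{r-1}$ is replaced by $B^r$.

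Since $d_r$ and $N_r$ increase, this law is unchanged at all later stages and in the limit. By the Borel–Cantelli lemma, $(A,B)$ almost surely satisfies $E_r$ for all large $r$.

The conditional expectation of $B_{t+1}$ given $(A,U)_{-\infty}^t$ is a function of $A_{-\infty}^t$, so it equals $G_t$. It is $0$ or $1$ if $A_{-\infty}^t\in\bigcup_rC_r$, and $\frac12$ otherwise. This gives $P(G_0\ne\frac12)\le\epsilon$ and (2.2). By (2.1), $m_n\to\frac12$ with probability at least $1-\epsilon$, and on this event (2.2) implies (2.3). ∎

### 3.2. Proof of Theorem 2.3

This time we attach a large but very rare output to each set $C_r$. Start with i.i.d. fair bits $\{A_t\}$ and $B^0\equiv0$. At stage $r$ apply Lemma 4.1 to $(A,B^{r-1})$ with $b=r$, obtaining $C_r$, $N_r>N_{r-1}$ and $E_r$. Put $v_r=2^r(N_r+1)$. Let $\{\xi^r_t\}$ be new independent bits with $P(\xi_t^r=1)=1/v_r$, and set
$$B^r_{t+1}=B^{r-1}_{t+1}+r\,v_r\,\xi^r_{t+1}I_{\{A_{-\infty}^t\in C_r\}}.$$
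The limit $B$ has mean $\sum_r r2^{-r}<\infty$. For $X=(A,B)$ we get, as in Section 3.1,
$$G_t=\sum_r r\,I_{\{A_{-\infty}^t\in C_r\}}.$$

The probability that $B$ and $B^{r-1}$ differ somewhere on $[0,N_r]$ is at most $\sum_{s\ge r}2^{-s}$. So $(A,B)$ almost surely satisfies $E_r$ for all large $r$. For each such $r$ there is an $n\ge r$ with $\frac1n\sum_{j=1}^nG_{\lambda_j}\ge r/2$. ∎

### 3.3. Proof of Theorem 2.6

Independent noise produces runs of mistakes of logarithmic length. We replace it by noise that has the same law over a long horizon but is determined by the infinite past.

In case (a) start with $B^0\equiv0$, take $\epsilon=1$, and ignore the sequence $A$ below. In case (b) let $A$ and $U$ be independent sequences of i.i.d. fair bits and start with $B^0=U$. Put $N_0=0$.

At stage $r$ choose $\delta_r=2^{-b}\le\epsilon2^{-r}/(N_{r-1}+1)$. Let $\{V_t\}$ be i.i.d. and independent of everything so far, equal to $0$ and to $1$ with probability $\delta_r/2$ each, and equal to $*$ otherwise. Overwrite $B_t^{r-1}$ by $V_t$ wherever $V_t\ne*$, and run the scheme on the resulting stationary process.

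Call the index $i$ *spoiled* if $V_{\tau_i+1}\ne*$ and $|V_{\tau_i+1}-h_i|\ge\frac12$. Given $A$, $B^{r-1}$ and $\{V_t:t\le\tau_i\}$, this has probability at least $\delta_r/2$. Hence the probability that $(r,n]$ contains no run of $k_n$ spoiled indices is at most
$$\big(1-(\delta_r/2)^{k_n}\big)^{\lfloor(n-r)/k_n\rfloor}.$$
This tends to zero along a subsequence on which $k_n=o(\log n)$. Since $\{k_n\}$ is nondecreasing, there is an $N_r>N_{r-1}$ for which the event
$$E_r=\{\text{for some }n>r,\ \tau_n<N_r\text{ and all }i\in(n-k_n,n]\text{ are spoiled}\}$$
has probability at least $1-2^{-r}$. This event depends only on $(A_t,B_t^{r-1},V_t)$ for $0\le t\le N_r$.

We now replace $V$ by a stationary sequence $V^r$ without changing the joint law of those variables.

- In case (a), let $V^r$ be the periodic extension of $V_0^{N_r}$. It is stationary because an i.i.d. law is invariant under cyclic shifts.
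- In case (b), $B_t^{r-1}$ is a function of $(A_{t-d}^t,U_t)$ for some $d$. Take $q>N_r+d$. Put $V_t^r=A_{t-q}$ if $A_{t-2q}=\dots=A_{t-(b+1)q}=0$, and $V_t^r=*$ otherwise. For $0\le t\le N_r$ these coordinates are all distinct and lie to the left of $-d$.

Let $B^r$ be $B^{r-1}$ overwritten by $V^r$. As $\sum\delta_r<\infty$, the limit $B$ exists almost surely. The probability that a stage later than $r$ overwrites a place in $[0,N_r]$ is at most $2^{-r}$. Therefore, on the limit process, there are almost surely infinitely many $n$ such that
$$\text{for all }i\in(n-k_n,n]:\quad \tau_i+1\text{ was overwritten and }|h_i-B_{\tau_i+1}|\ge\tfrac12.\tag{3.2}$$

In case (b), the past $A_{-\infty}^t$ determines whether and how the place $t+1$ is overwritten. So $G_t=B_{t+1}$ at overwritten places and $G_t=\frac12$ elsewhere. Since $\sum\delta_r\le\epsilon$, part (b) follows from (3.2).

In case (a), $B^r$ has period $Q_r=\prod_{s\le r}(N_s+1)$, so $P(B_1\ne B_{1-Q_r})\to0$. Thus $B$ has entropy zero, and so has almost every ergodic component. Choose such a component in which the inequalities in (3.2) hold almost surely for infinitely many $n$. There $G_t=B_{t+1}$, which proves (a). ∎

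### 3.4. Proof of Theorem 2.7

We use Theorem 2.10, whose proof in Section 3.5 does not depend on this section. We first build estimators that are pointwise consistent at the times $\sigma_j$. We then discard some of these times in order to cover processes of entropy zero. We may assume $0\le f\le1$.

We need the recurrence theorem of Ornstein and Weiss (1993), in the form of Shields (1996, Theorem II.5.1). For an ergodic finite alphabet process of entropy $H$,
$$\frac1n\log R_n\to H\ \text{ almost surely},\qquad R_n=\min\{d\ge1:X_{-n-d}^{-d}=X_{-n}^0\},\tag{3.3}$$
and the same holds for forward recurrences of $X_0^n$.

*The estimators.* Let $\pi_m$ be the probability vector $P(X_1=\cdot\mid X_{-m}^0)$, for $0\le m\le\infty$, and let $|\cdot|$ denote the Euclidean norm. Apply Theorem 2.10 with $\psi(L)=(2L)^*$, in the notation of Lemma 4.2. Put $\ell_j=2L_{j-1}$ and let $\hat\pi_j$ be the estimator of that lemma for $\ell=\ell_j$. Then $\ell_j\le\ell_j^*<\sigma_j<\ell_{j+1}$. Set
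$$\Delta_j=\max_{\ell_j^*\le m\le\ell_{j+1}}|\hat\pi_j-\pi_m|.$$
By Lemma 4.2, Doob's inequality and the orthogonality of martingale increments,
$$E\Delta_j^2\le2E|\hat\pi_j-\pi_{\ell_j^*}|^2+8E|\pi_{\ell_{j+1}}-\pi_{\ell_j^*}|^2\le8E|\pi_{\ell_{j+1}}-\pi_{\ell_j}|^2+\frac2{(\ell_j+1)^2}.$$
The right side is summable in $j$. This has two consequences for every stationary process. First,
$$\hat\pi_j\to\pi_\infty\quad\text{almost surely.}\tag{3.4}$$
Second, $p_j=\hat\pi_j(T^{\sigma_j}X)$ is a function of $X_0^{\sigma_j}$, and Theorem 2.10(a) with the Borel–Cantelli lemma gives
$$|p_j-P(X_{\sigma_j+1}=\cdot\mid X_0^{\sigma_j})|\le\Delta_j(T^{\sigma_j}X)\to0\quad\text{almost surely.}\tag{3.5}$$

*The scheme.* Let $n\ge1$ be largest such that $X_0^n$ reappears inside $X_0^{L_j}$, and let $d$ be the least positive shift at which it does. Put $\hat H_j=n^{-1}\log d$, or $\hat H_j=0$ if there is no such $n$. By (3.3), $\hat H_j\to H$ almost surely for ergodic processes.

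For a probability vector $p$ let $u(p)=1-\max_xp(x)$. Define $j_0=0$ and
$$j_n=\min\{j>j_{n-1}:u(p_j)\le3\hat H_j+1/n\},\qquad\tau_n=\sigma_{j_n},\qquad h_n=\sum_xf(x)p_{j_n}(x).$$

Once all $j_n$ are known to be finite, (i) follows from (3.5). By (3.4), $\pi_\infty$ has a version that does not depend on the law of the process. So the finiteness of the $j_n$ and the convergence in (ii) describe a fixed Borel set of sequences. By the ergodic decomposition it suffices to treat ergodic processes. Fix $c>0$ with $k_n\ge c\log n$ for large $n$.

*Positive entropy.* The entropy of a probability vector $p$ is at least $-\log\max_x p(x)\ge u(p)$. Hence $Eu(\pi_\infty)\le H$. By Markov's inequality and (3.4), there is a $J$ for which
$$K=\{u(\hat\pi_j)<2H\text{ for all }j\ge J\}$$
has positive probability. Almost surely, every large $j$ with $T^{\sigma_j}X\in K$ is one of the $j_n$.

Apply (2.4) to the complement of $K$, with $\kappa=2$ and $\beta=2^\theta$, where $\theta<1$ is close to one. Almost surely, uniformly in $0\le m<m'$,
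$$\#\{n:m<j_n\le m'\}\ge(1-\theta)(m'-m)-4\log_2m'-O(1).$$
Taking $m=0$ shows that all $j_n$ are finite and that $j_n=O(n)$. Taking $m=j_{n-k_n}$ and $m'=j_n$ then shows that eventually
$$j_n-j_{n-k_n}\le Dk_n,$$
where $D$ depends only on $\theta$ and $c$.

Now fix $\epsilon>0$ and $\kappa>1$. By (3.4) there is a $J'$ such that $K'=\{\sup_{j\ge J'}|\hat\pi_j-\pi_\infty|>\epsilon\}$ has probability less than $1/\kappa$. By (2.4) with $\beta=2$,
$$\limsup_{n\to\infty}\frac{\nu_{K'}(j_{n-k_n},j_n)}{k_n}\le\frac{D\log2+4/c}{\log\kappa}.$$
If $j_i\ge J'$ and $T^{\tau_i}X\notin K'$, then $|h_i-G_{\tau_i}|\le\epsilon\sqrt{|\mathcal X|}$. In all cases the error is at most one. Letting $\kappa\to\infty$ and $\epsilon\to0$ gives (ii).

*Entropy zero.* Now $u(\pi_\infty)=0$ and $G_t=f(X_{t+1})$ almost surely. By (3.4) and Theorem 2.10(a), $u(p_j)\to0$ in probability. Thus $\liminf u(p_j)=0$ almost surely, and all $j_n$ are finite. The selection rule gives $u(p_{j_n})\to0$ almost surely.

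Let $x_n$ be the first letter maximizing $p_{j_n}$, and put
$$I_n=I_{\{X_{\tau_n+1}\ne x_n\}},\qquad\rho_n=E(I_n\mid X_0^{\tau_n}).$$
Then $|h_n-G_{\tau_n}|\le u(p_{j_n})+I_n$, and $\rho_n\to0$ almost surely by (3.5).

For $\kappa>1$, successive conditioning shows that $\prod_{m<i\le n}\kappa^{I_i}e^{-\kappa\rho_i}$ has mean at most one. The sum of these products over $0\le m<n$, with weights $n^{-3}$, is therefore almost surely finite. So, uniformly in $m<n$,
$$\log\kappa\sum_{m<i\le n}I_i\le\kappa\sum_{m<i\le n}\rho_i+3\log n+O(1).$$
Taking $m=n-k_n$ gives $\limsup\mathcal E_n\le3/(c\log\kappa)$. As $\kappa$ is arbitrary, (ii) follows. ∎

### 3.5. Proof of Theorem 2.10

A random colouring would make certain products behave like supermartingales. The difficulty is that one colouring must serve uncountably many processes and sets. We therefore control the products along whole orbit segments, where the number of possible configurations costs only a constant per coordinate. That cost is paid once, not at every scale. The colourings are fixed one after another, as in the method of conditional expectations of Erdős and Selfridge (1973).

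*Step 1: part (a).* On each of the $M_j$ sets $\{c_j(x_0^{L_j})=i\}$, the map $T^{w_j}$ is the first return map. It preserves the measure of that set, and by Kac's formula the integral of $w_j$ over the set is at most one. So $T^{L_j+w_j}X$ has the law of $X$, and $Ew_j\le M_j$. Hence
$$P(w_j>W_j)\le j^{-2},\tag{3.6}$$
and (a) follows for any choice of $M_j$ and $c_j$.

*Step 2: test functions.* Consider sequences $z=(x,y)\in(\mathcal X\times\{0,1\})^{\mathbb Z}$. Later $y$ will record the visits to $K$. Let $a_1,a_2,\dots$ enumerate the maps from $\{0,1\}$ to the rationals greater than $-1$. With $w_j$ and $\sigma_j$ computed from $x$, put
$$F_{j,r}(z)=I_{\{w_j\le W_j\}}\,\big(1+a_r(y_{\sigma_j})\big)\exp\Big(-\frac1{M_j}\sum_{t=L_j+1}^{\sigma_j}a_r(y_t)\Big).$$
Let $\chi_j(x)$ be the indicator of the condition
$$x_{t-L_j}^t\ne x_{t-d-L_j}^{t-d}\quad\text{whenever }L_j<t\le L_j+W_j\text{ and }1\le d\le L_j^2.$$
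Both functions depend only on the coordinates in $[-L_j^2,2L_j]$. For $j\ge0$ define
$$\Lambda_j=1+\sum_{1\le r\le m\le n}n^{-4}\prod_{i=m}^{\min(n,j)}\chi_iF_{i,r},$$
where an empty product equals one.

Then $\Lambda_0$ is a constant, at most $3$. Since $F_{i,r}\le(1+\max a_r)e^{i^2}$, we have $1\le\Lambda_j\le\Gamma_j$ for a constant $\Gamma_j$ that depends on none of our choices. Collecting the terms with $m\le j\le n$ gives
$$\Lambda_j=\Theta_0+\sum_{r=1}^j\Theta_r\,\chi_jF_{j,r},\qquad\Lambda_{j-1}=\sum_{r=0}^j\Theta_r,\tag{3.7}$$
where the functions $\Theta_r\ge0$ involve only the stages before $j$.

Let $\mathbb E$ denote expectation when the coordinates of $z$ are independent and uniform. For a function $\Lambda\ge1$ of finitely many coordinates put
$$Z_N(\Lambda)=\mathbb E\prod_{s=0}^{N-1}\Lambda(T^sz),\qquad\mathcal P(\Lambda)=\limsup_{N\to\infty}\frac1N\log Z_N(\Lambda).$$
Note that $Z_N(\Lambda)$ is nondecreasing in $N$.

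*Step 3: the choice of $M_j$ and $c_j$.* We arrange inductively that
$$\mathcal P(\Lambda_j)\le\mathcal P(\Lambda_{j-1})+2^{-j}.\tag{3.8}$$
Write $L=L_j$, $W=W_j$ and $N=L^2$. Take $M_j>\max(\psi(L_{j-1}),\,jL_{j-1},\,L_{j-1}^2,\,2)$ so large that
$$\frac1N\log Z_N(\Lambda_{j-1})\le\mathcal P(\Lambda_{j-1})+2^{-j-1},\qquad\frac{4L\log\Gamma_j}N\le2^{-j-1}.\tag{3.9}$$

For $2L\le s<N-2L$ let $\chi'_s(x)$ indicate that each word $x_{t-L}^t$ with $s+L<t\le s+L+W$ differs from all the words $x_{t'-L}^{t'}$ with $L\le t'<t$. Since $t-t'\le N$ here, $\chi_j(T^sx)\le\chi_s'(x)$. Define
$$Q(z)=\prod_{s=2L}^{N-2L-1}\Big(\Theta_0(T^sz)+\sum_{r=1}^j\Theta_r(T^sz)\,\chi'_s(x)\,F_{j,r}(T^sz)\Big).$$
This function depends only on $z_0^{N-1}$.

Choose $c_j$ uniformly at random, keep $z$ fixed, and expand the product. The factors $\Theta_r$ and $\chi'_s$ do not involve $c_j$. In every term that does not vanish, Lemma 4.3 shows that the product of the $F$ factors has mean at most one. By (3.7), the mean of $Q(z)$ is at most $\prod_{s=0}^{N-1}\Lambda_{j-1}(T^sz)$. Averaging over $z$ as well, we can fix a colouring $c_j$ with
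$$\mathbb EQ\le Z_N(\Lambda_{j-1}).$$

For this colouring and every $k\ge1$,
$$\prod_{s=0}^{kN-1}\Lambda_j(T^sz)\le\prod_{i=0}^{k-1}\Gamma_j^{4L}\,Q(T^{iN}z).$$
The factors on the right are independent under $\mathbb E$. Hence $Z_{kN}(\Lambda_j)\le\big(\Gamma_j^{4L}Z_N(\Lambda_{j-1})\big)^k$, and (3.9) gives (3.8). In particular $\mathcal P(\Lambda_j)\le1+\log3$ for all $j$.

*Step 4: a bound for every stationary process.* Suppose $\Lambda_j$ depends on the coordinates in $[-\rho,\rho]$. A maximum is at most a sum, so for every $z$ and $N$,
$$\prod_{s=0}^{N-1}\Lambda_j(T^sz)\le(2|\mathcal X|)^{N+2\rho}Z_N(\Lambda_j).$$
Let $(X,Y)$ be any stationary process on $\mathcal X\times\{0,1\}$. Take logarithms and expectations, divide by $N$, and let $N\to\infty$. This gives
$$E\log\Lambda_j(X,Y)\le\log(2|\mathcal X|)+1+\log3.$$
By Fatou's lemma, $\liminf_j\Lambda_j(X,Y)<\infty$ almost surely. The terms of $\Lambda_j$ with $n\le j$ no longer change with $j$. Therefore
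$$\sup_{1\le r\le m\le n}n^{-4}\prod_{i=m}^n\chi_i(X)F_{i,r}(X,Y)<\infty\quad\text{almost surely.}\tag{3.10}$$

*Step 5: part (b).* Let $X$ be ergodic with entropy $H>0$. We first show that almost surely $\chi_j(X)=1$ for all large $j$.

By (3.3), for some $n_0$ the set $\{R_n>e^{Hn/2}\text{ for all }n\ge n_0\}$ has positive probability. By the ergodic theorem, for all large $j$ there is an $s\in[3W_j/2,2W_j]$ with $T^sX$ in this set. The word $X_{W_j}^s$ then has no copy shifted to the left by at most $e^{HW_j/4}$, and this number eventually exceeds $L_j^2$. Every interval $[t-L_j,t]$ with $L_j<t\le L_j+W_j$ contains $[W_j,s]$. Hence $\chi_j(X)=1$. By (3.6), also $w_j\le W_j$ for all large $j$.

Put $Y_t=I_{\{T^tX\in K\}}$. Increasing $\kappa$ slightly, we may assume that it is rational. Choose a rational $\gamma$ with $1+(\kappa-1)P(K)<\gamma<\beta$, and let $r$ satisfy $1+a_r(y)=\kappa^y/\gamma$. Then $Ea_r(Y_0)<0$, so by the ergodic theorem
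$$\Psi(Y)=\sup_{w\ge0}\sum_{t=1}^wa_r(Y_t)<\infty\quad\text{almost surely.}$$

Let $\epsilon=\log(\beta/\gamma)$. We claim that eventually $\Psi(T^{L_j}Y)\le\epsilon M_j$. This is a moving average estimate in the spirit of Bellow et al. (1990), and it has a short proof. By stationarity,
$$\sum_jP\big(\epsilon M_j<\Psi(T^{L_j}Y)\le\epsilon M_{j+1}\big)=\sum_jP\big(\epsilon M_j<\Psi(Y)\le\epsilon M_{j+1}\big)\le1,$$
so only finitely many of the events on the left occur. Since $a_r>-1$, we have $\Psi(T^{L_j}Y)\le\Psi(Y)+L_j$. This is eventually at most $\epsilon M_{j+1}$, because $M_{j+1}>(j+1)L_j$. The claim follows.

Consequently, almost surely, for all large $j$,
$$\chi_j(X)F_{j,r}(X,Y)\ge\frac{\kappa^{Y_{\sigma_j}}}{\gamma}\,e^{-\epsilon}=\frac{\kappa^{Y_{\sigma_j}}}\beta.$$
Together with (3.10) this proves (2.4), since finitely many initial indices affect only the constant.

Finally, (2.4) gives $\limsup\nu_K(0,n)/n\le\log\beta/\log\kappa$. Letting $\beta\downarrow1+(\kappa-1)P(K)$ and then $\kappa\downarrow1$ bounds this by $P(K)$. The same bound for the complement shows that $\nu_K(0,n)/n\to P(K)$. A bounded $\phi$ is a uniform limit of simple functions, so the last assertion follows. ∎

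## 4. Appendix

The first lemma is a sweeping out property of the times $\lambda_j$. Its proof uses functions of the past that stay constant at first because they vary slowly, and are constant again later because of pattern matching.

**Lemma 4.1.** *Let $\{A_t\}$ be i.i.d. fair bits, and let $\{U_t\}$ be i.i.d. and independent of them. Let $X_t=(A_t,B_t)$, where $B_t$ is a fixed function of $(A_{t-d}^t,U_t)$ with countably many values. For all integers $b,r\ge1$ there are an integer $N$ and a set $C$ of pasts, depending on finitely many coordinates, such that $P(A_{-\infty}^0\in C)=2^{-b}$ and the event*
$$E=\Big\{\text{for some }n\ge r,\ \ \lambda_n\le N\text{ and }\#\{1\le j\le n:A_{-\infty}^{\lambda_j}\in C\}\ge(1-2^{-r})n\Big\}$$
*has probability at least $1-2^{-r}$. The same holds for every larger $N$.*

*Proof.* Put $\eta=2^{-r}$ and fix $M$ with $(1-2^{-b})^{M-1}\le\eta/3$. For $i=1,\dots,M$ we choose $b$ intervals of the same odd length in $(-\infty,-d-1]$, with all $bM$ intervals disjoint. Let $D_i(t)\in\{0,1\}^b$ list the majority values of $A$ on the $i$-th group of intervals, translated by $t$.

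A majority can change in one step only if the bits common to the two intervals are tied. So $P(D_i(t+1)\ne D_i(t))$ tends to zero as the length grows.

Choose the first group arbitrarily. Having chosen $i<M$ groups, take $J_i$ so that they lie in $[-J_i,0]$, and put $n_i=2^rJ_i$. Choose $N_i$, increasing in $i$, with $P(\lambda_{n_i}>N_i)\le\eta/(3M)$. Then make the next group so long that $D_{i+1}$ is constant on $[0,N_i]$ with probability at least $1-\eta/(3M)$. With $\oplus$ denoting addition modulo two, put
$$C=\{D_1(0)\oplus\dots\oplus D_M(0)=0\},\qquad N=N_{M-1}.$$

The vectors $D_1(0),\dots,D_M(0)$ are independent and uniform, so $C$ has probability $2^{-b}$. They are also independent of $X_0^\infty$, which involves no $A_t$ with $t<-d$.

Since $\lambda_j\ge j$ and $X_0^{\lambda_{j+1}}$ ends with $X_0^{\lambda_j}$, the vector $D_i(\lambda_j)$ has the same value $\tilde D_i$ for all $j\ge J_i$. This value is a function of $X_0^\infty$. Define
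$$S_i=\tilde D_1\oplus\dots\oplus\tilde D_i\oplus D_{i+1}(0)\oplus\dots\oplus D_M(0),\qquad1\le i<M.$$
Given $X_0^\infty$, the map from $(D_2(0),\dots,D_M(0))$ to $(S_1,\dots,S_{M-1})$ is a bijection. So the $S_i$ are independent and uniform, and one of them is zero with probability at least $1-\eta/3$.

Outside a further event of probability at most $2\eta/3$, for every $i<M$ we have $\lambda_{n_i}\le N_i$ and $D_{i+1}$ is constant on $[0,N_i]$. In that case
$$D_1(\lambda_j)\oplus\dots\oplus D_M(\lambda_j)=S_i\qquad\text{for }J_i\le j\le n_i.$$
If $S_i=0$, then $E$ occurs with $n=n_i$. ∎

The next lemma is an online-to-batch conversion. It is a squared loss analogue of Proposition 1 of Han et al. (2024), with the gradient descent bound of Zinkevich (2003) in place of a universal code. Recall that $\pi_m=P(X_1=\cdot\mid X_{-m}^0)$.

**Lemma 4.2.** *Let $\mathcal X$ be finite and $\ell\ge0$. There are an integer $\ell^*\ge\ell$ and a function $\hat\pi$ of $X_{-\ell^*}^0$, with values in the probability vectors on $\mathcal X$, such that for every stationary process*
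$$E|\hat\pi-\pi_{\ell^*}|^2\le E|\pi_{\ell^*}-\pi_\ell|^2+(\ell+1)^{-2}.$$

*Proof.* Let $e(x)$ be the unit vector at the letter $x$, and fix $0<\eta<1$. Keep a table of probability vectors indexed by $\mathcal X^{\ell+1}$, initially all uniform. At time $t$ output the entry $v$ indexed by $X_{t-\ell}^t$. Then replace that entry by $v'=(1-\eta)v+\eta e$, where $e=e(X_{t+1})$.

Compare this with the fixed table that represents $\pi_\ell$, and let $p$ be its entry at the same index. Then
$$|v-e|^2-|p-e|^2\le2\langle v-e,v-p\rangle\le\frac{|v-p|^2-|v'-p|^2}\eta+2\eta.$$
Over $k$ steps the first term on the right telescopes, entry by entry. So the average excess loss is at most $2|\mathcal X|^{\ell+1}/(\eta k)+2\eta$. Choose $\eta$ and $k$ to make this at most $(\ell+1)^{-2}$.

Let $v^{(i)}$ be the output at time $0$ of the procedure started at time $-i$. Put $\hat\pi=k^{-1}\sum_{i=0}^{k-1}v^{(i)}$ and $\ell^*=\ell+k-1$. By convexity and stationarity,
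$$E|\hat\pi-e(X_1)|^2\le E|\pi_\ell-e(X_1)|^2+(\ell+1)^{-2}.$$
Subtracting $E|\pi_{\ell^*}-e(X_1)|^2$ from both sides gives the claim, by orthogonality. ∎

The last lemma treats many starting points at once under a single random colouring.

**Lemma 4.3.** *Fix $x\in\mathcal X^{\mathbb Z}$ with $\mathcal X$ finite, positive integers $L,W,M$, a finite set $S$ of nonnegative integers, and numbers $a_s(t)>-1$. Suppose that for every $s\in S$ and $s+L<t\le s+L+W$, the word $x_{t-L}^t$ differs from all $x_{t'-L}^{t'}$ with $L\le t'<t$. Colour the words of length $L+1$ independently and uniformly with $M$ colours, and let $c(t)$ be the colour of $x_{t-L}^t$. Let $e_s$ be the first $t>s+L$ with $c(t)=c(s+L)$. Then*
$$E\prod_{s\in S}I_{\{e_s\le s+L+W\}}\big(1+a_s(e_s)\big)\exp\Big(-\frac1M\sum_{t=s+L+1}^{e_s}a_s(t)\Big)\le1,$$
*where a factor is read as zero if its indicator vanishes.*

*Proof.* Reveal $c(L),c(L+1),\dots$ in order. Let $S_t$ be the set of $s\in S$ that are waiting at time $t$, meaning that $s+L<t\le\min(e_s,s+L+W)$. This set is determined by the colours before time $t$.

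Its members wait for different colours. Indeed, if $s<s'$ are both waiting and $c(s+L)=c(s'+L)$, then $e_s\le s'+L<t$, a contradiction. Hence
$$\Pi_t=\Big(1+\sum_{s\in S_t}a_s(t)I_{\{c(t)=c(s+L)\}}\Big)\exp\Big(-\frac1M\sum_{s\in S_t}a_s(t)\Big)$$
is positive, since at most one of the indicators is nonzero.

If $S_t$ is empty, then $\Pi_t=1$. Otherwise the word $x_{t-L}^t$ has not been seen before, so $c(t)$ is uniform given the earlier colours. The conditional mean of $\Pi_t$ is then $(1+v)e^{-v}\le1$, where $v=M^{-1}\sum_{s\in S_t}a_s(t)$. Thus $E\prod_t\Pi_t\le1$. The product in the statement either equals $\prod_t\Pi_t$ or vanishes. ∎
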